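\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\barHH}{\overline{\HH}}
\newcommand{\barBB}{\overline{\BB}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\LD}{LD}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator*{\Ex}{\mathbb{E}}

\title{Subcubes and Disambiguations of Online Learnable Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

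\begin{document}
\maketitle

\begin{abstract}
Cheung, Hatami, Hatami, and Hosseini (ICALP '23) constructed a partial concept class on $n$ points whose Littlestone dimension is at most $2$, while each of its extensions to a total class has VC dimension $\Omega(\log\log n)$. Their proof depends on a superpolynomial refutation of the Alon-Saks-Seymour conjecture. Later proofs of the qualitative statement depend on strong Ramsey theorems.

We give a one-page proof by averaging, whose only outside ingredient is the Sauer-Shelah-Perles lemma. The points are the edges of a hypercube, and each concept directs the boundary edges of a subcube inward. The proof also lowers the Littlestone dimension to $1$ and raises the bound to the optimal $\Omega(\log n)$.
\end{abstract}

\section{Introduction}

A classifier often has to be correct on only part of its domain. A linear separator with a margin, for instance, is never tested on points close to the separating hyperplane. Such a task is described by a \emph{partial concept} $h:\cX\to\{0,1,\star\}$, where $\star$ marks the points whose labels do not matter.

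Alon, Hanneke, Holzman, and Moran~\cite{AHHM21} developed the learning theory of classes of partial concepts. They proved that, just as for total classes, finite VC dimension ($\VC$) is equivalent to PAC learnability, and finite Littlestone dimension ($\LD$) is equivalent to online learnability. They also asked whether one can always fill in the stars of a learnable class and keep it learnable. The total class obtained by filling in the stars is called a \emph{disambiguation}; formal definitions appear in Section~\ref{sec:prelim}. For PAC learning they found a counterexample, and for online learning they raised the following problem.

\begin{problem}[\cite{AHHM21}]\label{prob:online}
Must a partial class of finite Littlestone dimension have a disambiguation of finite Littlestone dimension, or at least one of finite VC dimension?
\end{problem}

Cheung, Hatami, Hatami, and Hosseini showed that both answers are negative.

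\begin{theorem}[{\cite[Theorem 1.6]{CHHH23}}]\label{thm:CHHH}
There are partial classes $\HH_n\subseteq\{0,1,\star\}^{[n]}$, one for each $n\in\N$, with $\LD(\HH_n)\le 2$, all of whose disambiguations have VC dimension $\Omega(\log\log n)$. There is also a partial class on $\N$ of Littlestone dimension at most $2$, all of whose disambiguations have infinite VC dimension.
\end{theorem}

The purpose of this note is to give a short and elementary proof of Theorem~\ref{thm:CHHH}. The argument yields a stronger statement at no extra cost.

\begin{theorem}[Main Theorem]\label{thm:main}
For each $n\in\N$, some partial class $\HH_n\subseteq\{0,1,\star\}^{[n]}$ has $\LD(\HH_n)=1$, while all its disambiguations $\barHH$ have
\[
\LD(\barHH)\ \ge\ \VC(\barHH)\ \ge\ \frac{\log_2 n}{64}.
\]
Moreover, some partial class $\HH_\infty\subseteq\{0,1,\star\}^{\N}$ has $\LD(\HH_\infty)=1$, while all its disambiguations $\barHH$ have $\LD(\barHH)=\VC(\barHH)=\infty$.
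\end{theorem}

\paragraph{The Alon-Saks-Seymour route.}
The proof in~\cite{CHHH23}, like the PAC counterexample in~\cite{AHHM21}, needs graphs whose chromatic number is superpolynomial in their biclique partition number. G\"o\"os~\cite{Goos15} was the first to show that these exist. The graphs of~\cite{CHHH23} are obtained from the unambiguous DNFs of Balodis, Ben-David, G\"o\"os, Jain, and Kothari~\cite{BBGJK21}, a lifting theorem~\cite{GLMWZ16}, and a reduction from communication problems to graphs. A final passage from the dual class to the primal class costs a logarithm.

Pabbaraju~\cite{Pab26} recently constructed optimal graphs of this kind, using a new DNF and a spectral lifting argument. They give an $\Omega(\log n)$ bound for disambiguations of a class of \emph{VC} dimension $1$. They can also replace the graphs in~\cite{CHHH23}, but the resulting proof has the same stages and the same logarithmic loss.

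\paragraph{Topology and Ramsey theory.}
Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT25} proved by a Borsuk-Ulam argument that large-margin half-spaces have no disambiguations of bounded Littlestone dimension. This gives another answer to the first half of Problem~\ref{prob:online}.

The work closest to ours is that of Bourneuf, Kiladjian, and Thomass\'e~\cite{BKT26}, who already proved the assertion about $\HH_\infty$ in Theorem~\ref{thm:main}. They give two proofs, one from P\'alv\"olgyi's Dense Block theorem and one from the girth Ramsey theorem of Reiher and R\"odl. Their theorems are stated without bounds on the size of the domain, and so do not include the finite part of Theorem~\ref{thm:CHHH}. Their second proof starts from a partial pattern that has large VC dimension if all its stars receive the same value, and uses Ramsey theory to find a copy on which this happens.

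\paragraph{Orienting the hypercube.}
In our proof it suffices that half of the stars of a pattern are filled in the desired way, and such a pattern is found by averaging. We read a label on an edge of the hypercube as an orientation of that edge. The concept of a subcube directs its boundary edges inward and leaves all other edges undirected. A single labelled example reveals a vertex of the subcube, and a learner that directs every edge toward this vertex makes no further mistakes.

A disambiguation must also direct the edges inside each subcube, and every such edge points away from one of its two ends. Thus, at an average vertex, half of the stars are filled with ``outward,'' although every prescribed label there says ``inward.'' This forces exponentially many patterns on the edges at one vertex.

Several ingredients are borrowed. Counting patterns and then applying the Sauer-Shelah-Perles lemma is the strategy of~\cite{AHHM21,CHHH23}, and the disjoint union that defines $\HH_\infty$ comes from there as well. Our class has Littlestone dimension $1$ because two concepts that agree somewhere conflict nowhere. This criterion appears in~\cite{BKT26} and is a variant of the forbidden-pattern argument in~\cite{CHHH23}. Averaging out-degrees in an oriented cube is familiar from the study of one-inclusion graphs~\cite{HLW94}. To our knowledge, the class itself and the lower bound argument for it are new.

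\paragraph{Polynomial growth.}
A partial class on $n$ points with Littlestone dimension at most $d$ has a disambiguation with at most $\sum_{i=0}^{d}\binom{n}{i}$ concepts (\cite{AHHM21}; see \cite[Section 2.2]{CHHH23}). For $d=1$, this disambiguation has VC dimension at most $\log_2(n+1)$. Hence Theorem~\ref{thm:main} is optimal up to the constant, and it answers \cite[Problem 4.3]{CHHH23}, which asked for a logarithmic lower bound.

We also recover the following result of~\cite{BKT26}, which strengthens \cite[Theorem 1.10]{CHHH23} from quadratic to linear growth.

\begin{corollary}\label{cor:growth}
There is a partial class on $\N$ with no disambiguation of finite VC dimension, whose restriction to any $m\ge1$ points has a disambiguation with at most $m+1$ concepts.
\end{corollary}

\section{Preliminaries and Background}\label{sec:prelim}

We write $\N=\{1,2,\ldots\}$ and $[k]=\{1,\ldots,k\}$. For $x\in\{0,1\}^k$, the string $x^{\oplus i}$ is $x$ with its $i$-th bit flipped.

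\subsection{VC Dimension and Littlestone Dimension}

Let $\HH\subseteq\{0,1,\star\}^{\cX}$ be a partial class.

\begin{definition}[VC dimension]
The class $\HH$ \emph{shatters} a finite set $Y\subseteq\cX$ if each function $Y\to\{0,1\}$ is the restriction of a member of $\HH$. The supremum of the sizes of the shattered sets is $\VC(\HH)$.
\end{definition}

\begin{definition}[Littlestone dimension~\cite{Lit88,AHHM21}]
A \emph{tree of height $d$} assigns a point $p_v\in\cX$ to each binary string $v$ of length less than $d$. The class $\HH$ \emph{shatters} the tree if for each $b\in\{0,1\}^d$, some $h\in\HH$ satisfies $h(p_{b_1\cdots b_{i-1}})=b_i$ for all $i\in[d]$. The supremum of the heights of the shattered trees is $\LD(\HH)$.
\end{definition}

Querying the points of a shattered set in a fixed order gives a shattered tree, so $\LD(\HH)\ge\VC(\HH)$. The proof of Theorem~\ref{thm:main} uses one classical result.

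\begin{theorem}[Sauer-Shelah-Perles lemma~\cite{Sau72,She72}]\label{thm:SSP}
A total class on $k$ points with VC dimension at most $d$ has at most $\sum_{i=0}^d\binom{k}{i}$ members.
\end{theorem}

\subsection{Disambiguations}

The \emph{support} of a partial concept $h$ is the set $h^{-1}(\{0,1\})$. A total concept \emph{extends} $h$ if it agrees with $h$ on this set.

\begin{definition}[Disambiguation]
A total class $\barHH\subseteq\{0,1\}^{\cX}$ is a \emph{disambiguation} of $\HH$ if, whenever $h\in\HH$ and $Y$ is a finite subset of the support of $h$, some member of $\barHH$ agrees with $h$ on $Y$.
\end{definition}

All our concepts have finite support, so the condition simply says that each $h\in\HH$ has an extension in $\barHH$.

\section{Proofs}

We first construct and analyze a class on the edges of the hypercube, and then deduce Theorem~\ref{thm:main} and Corollary~\ref{cor:growth}.

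\subsection{The subcube class}

Fix $k\in\N$. The domain is the set of the $k2^{k-1}$ edges $\{x,x^{\oplus i}\}$ of the hypercube $\{0,1\}^k$. We call $i$ the \emph{coordinate} of the edge $\{x,x^{\oplus i}\}$, and we picture a label $b\in\{0,1\}$ on this edge as an arrow pointing to the end whose $i$-th bit is $b$.

A \emph{subcube} is a set of vertices of the form
\[
Q(x,S)\defeq\{y\in\{0,1\}^k:\ y_i=x_i\text{ for all }i\notin S\},
\qquad x\in\{0,1\}^k,\quad S\subseteq[k].
\]
The class $\BB_k$ has one concept $h_Q$ for each subcube $Q$, which directs the boundary edges of $Q$ into $Q$. That is, for an edge $e$ with coordinate $i$,
\[
h_Q(e)\defeq
\begin{cases}
y_i & \text{if $e$ has exactly one end $y$ in $Q$,}\\
\star & \text{otherwise.}
\end{cases}
\]

\begin{claim}\label{claim:LD}
$\LD(\BB_k)=1$.
\end{claim}

\begin{proof}
Suppose that $h_Q$ and $h_{Q'}$ give some edge the same $0/1$ label. The end $x$ to which this label points lies in both $Q$ and $Q'$. If an edge with coordinate $i$ is in the support of $h_Q$, then the $i$-th bit is constant on $Q$, so $h_Q$ labels the edge $x_i$. The same holds for $h_{Q'}$. Hence the two concepts give opposite $0/1$ labels to no edge.

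Shattering a tree of height $2$ requires two concepts with the same $0/1$ label at the root and opposite $0/1$ labels at a child, so $\LD(\BB_k)\le1$. Equality holds because the one-vertex subcubes at the two ends of an edge give it opposite labels.
\end{proof}

\begin{claim}\label{claim:VC}
Every disambiguation $\barBB$ of $\BB_k$ has $\VC(\barBB)\ge k/32$.
\end{claim}

\begin{proof}
For each subcube $Q$, fix an extension $\bar h_Q\in\barBB$ of $h_Q$. For $x\in\{0,1\}^k$ and $S\subseteq[k]$, let
\[
\Out(x,S)\defeq\bigl\{i\in[k]:\ \bar h_{Q(x,S)}\text{ directs the edge }\{x,x^{\oplus i}\}\text{ away from }x\bigr\}.
\]
These sets have two properties.
\begin{itemize}
\item[(i)] $\Out(x,S)\subseteq S$. Indeed, if $i\notin S$, then $x$ is the only end of $\{x,x^{\oplus i}\}$ in $Q(x,S)$, so the edge points to $x$.
\item[(ii)] Each $i\in S$ belongs to exactly one of $\Out(x,S)$ and $\Out(x^{\oplus i},S)$. Indeed, $Q(x,S)=Q(x^{\oplus i},S)$, so both sets refer to the same orientation of $\{x,x^{\oplus i}\}$.
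\end{itemize}
Choose $x$ and $S$ uniformly and independently. By (i) and (ii), each $i\in[k]$ lies in $\Out(x,S)$ with probability $\frac12\Pr[i\in S]=\frac14$. We can therefore fix a vertex $x$ with $\Ex_S|\Out(x,S)|\ge k/4$.

Let $\cF\defeq\{\Out(x,S):S\subseteq[k]\}$. By (i), each $A\in\cF$ satisfies $\Pr_S[\Out(x,S)=A]\le\Pr_S[A\subseteq S]=2^{-|A|}$. Together with the convexity of $t\mapsto2^t$, this gives
\[
|\cF|\ \ge\ \sum_{A\in\cF}\Pr_S[\Out(x,S)=A]\cdot2^{|A|}\ =\ \Ex_S\,2^{|\Out(x,S)|}\ \ge\ 2^{k/4}.
\]
Thus $\barBB$ labels the $k$ edges at $x$ in at least $2^{k/4}$ different ways. Writing $d=\VC(\barBB)$ and applying Theorem~\ref{thm:SSP} on these edges, we obtain
\[
2^{k/4}\ \le\ \sum_{i=0}^{d}\binom ki\ \le\ \sum_{i=0}^{k}\binom ki16^{d-i}\ =\ 16^d\Bigl(\frac{17}{16}\Bigr)^k\ \le\ 2^{4d+k/8},
\]
where the last step uses $(17/16)^8<2$. Hence $d\ge k/32$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:growth}}

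\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k\ge1$ be the largest integer with $k2^{k-1}\le n$. Then $n<(k+1)2^k\le4^k$, so $k\ge\frac12\log_2n$. Obtain $\HH_n$ from $\BB_k$ by padding the domain to $n$ points, with every concept equal to $\star$ on the new points. Claims~\ref{claim:LD} and~\ref{claim:VC} give the first assertion.

For the second, partition $\N$ into blocks $\cX_1,\cX_2,\ldots$ with $|\cX_n|=n$. Place a copy of $\HH_n$ on $\cX_n$, with the value $\star$ outside the block, and let $\HH_\infty$ be the union of the copies. The concepts that witness a shattered tree all have its root in their support, so they come from a single copy. Therefore $\LD(\HH_\infty)=1$. A disambiguation of $\HH_\infty$ restricts on $\cX_n$ to a disambiguation of $\HH_n$, so its VC dimension is at least $\frac1{64}\log_2n$ for every $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
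Take $\HH_\infty$. Its restriction to $m$ points has Littlestone dimension at most $1$, so the bound of~\cite{AHHM21} quoted in the introduction provides a disambiguation with at most $\binom m0+\binom m1=m+1$ concepts.
\end{proof}

\section{Concluding remarks}

For classes of Littlestone dimension $1$ on $n$ points, the VC dimension that can be forced on all disambiguations lies between $\frac1{64}\log_2n$ and $\log_2(n+1)$. We have made no attempt to optimize the constant.

\paragraph{Forbidding combinatorial patterns.}
The proof of Claim~\ref{claim:LD} shows that the matrix of $\HH_n$ has no star-free $2\times2$ submatrix with exactly three equal entries. In particular, it avoids
$\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$,
and so it is an explicit counterexample for \cite[Problem 4.4]{CHHH23}, which asked whether avoiding this pattern bounds the VC dimension of disambiguations. That problem was already settled in~\cite{BKT26}, by matrices whose star-free $2\times2$ submatrices are all constant. Our class does not have this stronger property, and we do not know whether the property is compatible with a logarithmic bound.

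\begin{problem}
Are there partial classes on $n$ points whose star-free $2\times2$ submatrices are all constant, and whose disambiguations all have VC dimension $\Omega(\log n)$?
\end{problem}

\end{document}
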